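# HYPERCIRCLE INEQUALITY FOR PARTIALLY-CORRUPTED DATA BY REFLECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a function is learned from data of which only a part is exact, each of its values is confined to an interval, and the best estimate is the midpoint. Khompurngson and Novaprateep proved that this midpoint is always produced by the minimal norm interpolant of some admissible correction of the data. We prove their theorem in a few lines by reflecting in the span of the data vectors. The proof needs no weak compactness, no extremal vectors for the interval and no form of the classical hypercircle inequality. We also give a short, independent proof of their duality formula.

*2020 Mathematics Subject Classification.* Primary 46E22; Secondary 46C05, 41A65.

*Key words and phrases.* Hypercircle inequality, optimal recovery, midpoint estimator, reflection.

## 1. Introduction

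Kernel methods learn a function as a linear combination of the vectors that represent the observations. It is natural to ask whether an estimator of this form can be optimal in the worst case while remaining consistent with the data. For a mixture of exact and inexact observations, the main theorem of [5] says that it can. The purpose of this paper is to give a simpler proof of that theorem.

Let $H$ be a real Hilbert space with closed unit ball $B$, and let $x_1,\dots,x_n\in H$ be linearly independent, with span $M$. We write $(\cdot,\cdot)$ for the Euclidean inner product of $\mathbb R^n$ and put

$$Qx:=(\langle x_j,x\rangle)_{j=1}^n,\qquad Q^Tc:=\sum_{j=1}^n c_jx_j,\qquad G:=QQ^T.$$

The kernel of $Q$ is $M^\perp$, and the Gram matrix $G$ is invertible. Hence, for $d\in\mathbb R^n$,

$$x(d):=Q^TG^{-1}d\quad\text{is the only solution of } Qx=d \text{ in } M. \tag{1.1}$$

Every other solution differs from it by a vector of $M^\perp$, and so has larger norm.

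Suppose that we wish to estimate $\langle x,x_0\rangle$ for a given $x_0\in H$. For exact data, the classical hypercircle inequality [3] reads

$$|\langle x(d),x_0\rangle-\langle x,x_0\rangle|\le \operatorname{dist}(x_0,M)\sqrt{1-\|x(d)\|^2}\qquad(x\in B,\ Qx=d),$$

and $\langle x(d),x_0\rangle$ is the best estimate. Khompurngson and Micchelli [4] allowed errors in all the data and showed that the best estimate is then $\langle x(d+e_0),x_0\rangle$ for some admissible error $e_0$. (Our description of [4] follows the account in [5].)

Khompurngson and Novaprateep [5, Theorem 2.9] extended this result to partially-corrupted data. Their argument has three stages. Weak compactness supplies two vectors at which $\langle x,x_0\rangle$ is extremal. The equality case of the classical inequality expresses the two extreme values through the errors $e_\pm$ of these vectors. The reader is then referred to [4] for the construction of $e_0$ between $e_-$ and $e_+$.

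We replace these stages by one identity: a vector and its reflection in $M$ add up to twice their common projection. The symmetry itself is not new. It underlies the two signs in the formula for the extreme values in [5]. Barton [1, Lemma 1] used the same projection and reflection to locate the best reconstruction in the norm of $H$, and central symmetry is a standard tool for exact data [2, Remark 2.2]. Our observation is that, for a linear functional, the symmetry locates the midpoint directly, so that the endpoints need be neither attained nor computed.

Section 2 contains the duality formula of [5] and the main result, Theorem 2.2. The two proofs are independent, and the reader may pass directly from the definitions to Theorem 2.2. Section 3 adds an explicit choice of $e_0$, and Section 4 concludes.

## 2. Hypercircle inequality for partially-corrupted data

Split $\{1,\dots,n\}$ into a set $I$ of exact observations and a nonempty set $J$ of inexact ones. For $e\in\mathbb R^n$, let $e_I$ and $e_J$ be the corresponding subvectors. Fix $\varepsilon>0$ and any norm $|||\cdot|||$ on $\mathbb R^J$. As in [5], the set of admissible errors and the *partial hyperellipse* are

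$$\mathbb E:=\{e\in\mathbb R^n: e_I=0,\ |||e_J|||\le\varepsilon\},\qquad \mathcal H(d|\mathbb E):=\{x\in B: Qx-d\in\mathbb E\}.$$

Both sets are closed, bounded and convex. Fix $x_0\in H$ and write $L(x):=\langle x,x_0\rangle$. When $\mathcal H(d|\mathbb E)\neq\emptyset$, the endpoints and the midpoint of the uncertainty interval are

$$m_+(x_0,d|\mathbb E):=\sup_{\mathcal H(d|\mathbb E)}L,\qquad m_-(x_0,d|\mathbb E):=\inf_{\mathcal H(d|\mathbb E)}L,\qquad m(x_0,d|\mathbb E):=\frac{m_++m_-}{2}.$$

These numbers are finite, and we omit their arguments when no confusion can arise.

We first treat the formula of [5, Theorem 2.3] by which the endpoints are computed. Let $|||\cdot|||_*$ be the conjugate norm of $|||\cdot|||$, and set

$$V(c):=\|x_0-Q^Tc\|+\varepsilon|||c_J|||_*+(d,c),\qquad c\in\mathbb R^n.$$

In place of the minimax theorem used in [5], we use the standard perturbation argument of convex duality [6]. It rests on the following form of the supporting hyperplane theorem [6, Theorem 23.4]: *if $\varphi$ is a real-valued concave function on a convex set $D\subseteq\mathbb R^n$ and $d$ is an interior point of $D$, then some $c^*\in\mathbb R^n$ satisfies*

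$$\varphi(y)\le\varphi(d)+(c^*,y-d)\qquad(y\in D). \tag{2.1}$$

**Theorem 2.1.** *Suppose that $\mathcal H(d|\mathbb E)$ has at least two points. Then $m_+=\min\{V(c):c\in\mathbb R^n\}$. The minimizer is unique when $x_0\notin M$.*

*Proof.* Maximizing separately in $x$ and $e$ shows that

$$V(c)=\max\{L(x)-(c,Qx-e-d): x\in B,\ e\in\mathbb E\}. \tag{2.2}$$

The pairs with $Qx-e=d$ give $V(c)\ge m_+$ for every $c$.

On the convex set $D:=Q(B)-\mathbb E$, define $\varphi(y):=m_+(x_0,y|\mathbb E)$. This function is finite. It is concave because the set of pairs $(x,y)$ with $x\in\mathcal H(y|\mathbb E)$ is convex. The average $z$ of two distinct points of $\mathcal H(d|\mathbb E)$ has $\|z\|<1$, so $z+x(h)\in\mathcal H(d+h|\mathbb E)$ for all small $h\in\mathbb R^n$. Thus $d$ is interior to $D$, and (2.1) holds for some $c^*$. For all $x\in B$ and $e\in\mathbb E$ we obtain

$$L(x)\le\varphi(Qx-e)\le m_++(c^*,Qx-e-d).$$

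By (2.2), $V(c^*)\le m_+$.

Now let $x_0\notin M$, and let $c,c'$ be minimizers. Each term of $V$ is convex, so equality must hold in the triangle inequality for the nonzero vectors $x_0-Q^Tc$ and $x_0-Q^Tc'$. They are therefore proportional. Since they have the same nonzero component in $M^\perp$, they are equal, and $c=c'$. $\square$

In [5, Theorem 2.3], uniqueness is also asserted whenever the conjugate norm is strictly convex. With the usual meaning of a strictly convex norm, that clause fails.

**Example.** Let $x_1,x_2,x_3$ be the standard basis of $H=\mathbb R^3$. Take $I=\{1\}$, the Euclidean norm on $\mathbb R^J$, $\varepsilon=\frac12$, $d=(0,\frac12,0)$ and $x_0=x_2$. Then $\mathcal H(d|\mathbb E)$ contains $0$ and $x_2$, so $m_+=1$. However, $V(0,t,0)=(1-t)+\frac t2+\frac t2=1$ for every $t\in[0,1]$.

We come to the main result, which is [5, Theorem 2.9]. Its proof uses only the definitions and (1.1).

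**Theorem 2.2.** *Suppose that $\mathcal H(d|\mathbb E)\neq\emptyset$. For every $x_0\in H$, some $e_0\in\mathbb E$ satisfies*

$$x(d+e_0)=Q^TG^{-1}(d+e_0)\in\mathcal H(d|\mathbb E)\qquad\text{and}\qquad\langle x(d+e_0),x_0\rangle=m(x_0,d|\mathbb E).$$

*Proof.* Write $K:=\mathcal H(d|\mathbb E)$, and let $P$ be the orthogonal projection onto $M$. If $x\in K$, then its projection $Px$ and its reflection $x':=2Px-x$ also lie in $K$, because $QPx=Qx'=Qx$ and $\|Px\|\le\|x'\|=\|x\|$. In particular, $K\cap M$ is nonempty. It is a closed, bounded, convex subset of the finite-dimensional space $M$, so $L(K\cap M)$ is a closed interval $[a,b]$.

For every $x\in K$, the identity $L(x)=2L(Px)-L(x')$ gives

$$2a-m_+\le L(x)\le 2b-m_-.$$

Taking the infimum in the first inequality and the supremum in the second, we get $2a\le m_++m_-\le 2b$. Hence $m=L(u)$ for some $u\in K\cap M$. Put $e_0:=Qu-d$. Then $e_0\in\mathbb E$, and $u=x(d+e_0)$ by (1.1). $\square$

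Since $L$ takes its values on $\mathcal H(d|\mathbb E)$ in $[m_-,m_+]$, the hypercircle inequality for partially-corrupted data follows at once:

$$|\langle x(d+e_0),x_0\rangle-\langle x,x_0\rangle|\le\tfrac12(m_+-m_-)\qquad\big(x\in\mathcal H(d|\mathbb E)\big).$$

No estimate does better, because the worst-case error of a number $s$ is $\max\{m_+-s,\ s-m_-\}$.

The proof of Theorem 2.2 uses nothing about $\mathbb E$ except that it is closed and convex. It therefore also covers the setting of [4], separate tolerances for different groups of observations, and one-sided errors.

## 3. Hypercircle inequality for partially-corrupted data with an explicit estimator

The proof in [5] carries the extra information that $e_0$ may be taken between the errors of two extremal vectors. The reflection identity recovers this as well. For the existence of extremal vectors we use a familiar reduction to finite dimensions; compare [7, Theorem 1]. Formula (3.1) for $x_+$ appears for $l^p$ norms, under an additional hypothesis, in [5, Theorem 3.1].

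**Theorem 3.1.** *Suppose that $\mathcal H(d|\mathbb E)\neq\emptyset$. Then it contains vectors $x_\pm$ with $L(x_\pm)=m_\pm$. For any such vectors, put $e_\pm:=Qx_\pm-d$ and $s_\pm:=L(x(d+e_\pm))$. Then $s_-\le m\le s_+$, and Theorem 2.2 holds with*

$$e_0=(1-t)e_-+te_+,\qquad t=\frac{m-s_-}{s_+-s_-},$$

*where $t:=0$ if $s_+=s_-$. If $\mathcal H(d|\mathbb E)$ has at least two points and $x_0\notin M$, then*

$$x_\pm=\pm\frac{x_0-Q^Tc_\pm}{\|x_0-Q^Tc_\pm\|}, \tag{3.1}$$

*where $c_\pm$ is the minimizer in Theorem 2.1 for the data $\pm d$.*

*Proof.* We keep the notation of the preceding proof. The orthogonal projection onto $N:=M+\mathbb Rx_0$ preserves $Q$ and $L$, and maps $K$ onto the compact set $K\cap N$. Hence $x_\pm$ exist. By (1.1) we have $x(d+e_\pm)=Px_\pm$, so

$$2s_+=m_++L(x_+')\ge 2m,\qquad 2s_-=m_-+L(x_-')\le 2m.$$

Thus $t\in[0,1]$. The vector $x(d+e_0)=(1-t)Px_-+tPx_+$ lies in $K$, and $L$ takes the value $(1-t)s_-+ts_+=m$ at it.

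Under the additional hypotheses, $V(c_+)=m_+$, so the pair $(x_+,e_+)$ attains the maximum in (2.2) for $c=c_+$. Therefore $x_+$ maximizes over $B$ the inner product with the nonzero vector $x_0-Q^Tc_+$, which gives (3.1) for $x_+$. Since $\mathcal H(-d|\mathbb E)=-K$, the same argument applies to $-x_-$ and the data $-d$. $\square$

## 4. Conclusion

The midpoint theorem of [5] follows from two properties of the partial hyperellipse: it is convex and invariant under reflection in $M$, and its section by $M$ is compact. Extremal vectors and duality are useful for computing the best estimator, but they are not needed to show that it has the form $\langle x(d+e_0),x_0\rangle$.
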